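# How Often Does Convex Risk Minimization Change Its Mind?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unregularized convex risk minimization over $d$ hypotheses produces conditional probability estimates that converge as the sample grows, but at no distribution-free rate. This paper shows that the number of times these estimates move does obey a distribution-free bound, and determines its order. For the logistic and exponential losses, the worst-case expected number of moves of size $\varepsilon$, along an entire infinite sample, is $\Theta(d\ln(1/\varepsilon)/\varepsilon+1/\varepsilon^2)$. Over a finite horizon the two losses separate. Up to logarithmic factors in $d/\varepsilon$, and until it saturates at $1/\varepsilon^2$, the second term after $T$ examples is $(d\ln T)^{1/3}/\varepsilon^{4/3}$ for the logistic loss and only $(d\ln T)^{1/2}/\varepsilon$ for the exponential loss. Nothing is assumed about norms, margins, correctness of the model, or existence of a minimizer.

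## 1 Introduction

Suppose a logistic regression or a boosted classifier is refitted whenever a new example arrives. Telgarsky, Dudík, and Schapire (2015) proved that, over a finite set of hypotheses, the fitted conditional probabilities converge to a unique model $\bar\eta$, even when the weights diverge. Their bound involves no norm of the weights, but its constants depend on the distribution, through the *balance* of its *difficult set*. Some such dependence is necessary: the fit can sit still for arbitrarily long and then be overturned by a single example.

Since we cannot bound *when* the fit moves, we ask *how often* it moves.

**(Q1)** Is there a bound, valid for every distribution, on the number of times the fitted probabilities change appreciably over an infinite sample? The answer is unclear because ever rarer examples can have ever greater leverage, and each might undo the effect of the last.

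**(Q2)** How many changes can occur among the first $T$ examples, and does the choice of loss matter? One might expect the exponential loss, which punishes outliers far more severely, to be the less steady of the two.

We answer both questions with matching upper and lower bounds.

**Main results.** Let $\mathcal H$ be a set of $d$ hypotheses $h:\mathcal X\to[-1,1]$, and let $(x_i,y_i)_{i\ge1}$ be drawn i.i.d. from a distribution $\mu$ on $\mathcal X\times\{-1,+1\}$. Represent an example by the vector $a:=(-yh(x))_{h\in\mathcal H}\in\mathbb R^d$. The loss $\ell(r)$ is either the logistic loss $\ln(1+e^r)$ or the exponential loss $e^r$. The empirical risk, its infimum, and the excess empirical risk are
$$\hat{\mathcal R}_n(w):=\frac1n\sum_{i\le n}\ell(a_i\cdot w),\qquad L_n:=\inf_{w\in\mathbb R^d}\hat{\mathcal R}_n(w),\qquad \hat{\mathcal E}_n:=\hat{\mathcal R}_n-L_n .$$
With the link $\phi(r):=\ell'(r)/(\ell'(r)+\ell'(-r))$, a weighting $w$ defines the conditional probability model $\eta_w(x,y):=\phi(-a\cdot w)$. As in Telgarsky et al., models are compared in $L_1(\mu)$:
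$$\rho(w,w'):=\int|\eta_w-\eta_{w'}|\,d\mu=\mathbb E\,|\phi(a\cdot w)-\phi(a\cdot w')| .$$

Fix $\varepsilon\in(0,1/2]$ and put $\theta:=\varepsilon^2/10^4$. A *solver* is any sequence $(w_n)_{n\ge1}$ in which $w_n$ is a measurable function of the first $n$ examples and $\hat{\mathcal E}_n(w_n)\le\theta$. A *jump* is a pair $s<t$ with $\rho(w_s,w_t)>\varepsilon$. Let $N(T)$ be the largest $k$ for which there are jumps
$$1\le s_1<t_1\le s_2<t_2\le\dots\le s_k<t_k\le T .$$
The times are chosen in hindsight, so slow drift counts as well as sudden change. Let $\mathsf N(d,\varepsilon,T)$ be the supremum of $\mathbb E N(T)$ over all $\mathcal X$, $\mathcal H$, $\mu$, and solvers. Throughout, $c$ and $C$ denote positive absolute constants.

The first result answers **(Q1)**.

**Theorem 1.** *For either loss, every $d\ge3$, and every $\varepsilon\le c$,*
$$\mathsf N(d,\varepsilon,\infty)=\Theta\Big(\frac d\varepsilon\ln\frac1\varepsilon+\frac1{\varepsilon^2}\Big).$$
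*The upper bound holds for all $d\ge1$ and $\varepsilon\le1/2$. Already for $d=2$, for each $\varepsilon\le c$ there is a distribution on which every solver has $\mathbb EN(\infty)\ge c/\varepsilon^2$.*

The term $1/\varepsilon^2$ does not depend on the dimension, and no solver can avoid it. The first term is a start-up cost, attained by a solver that chooses badly among the near-minimizers of a separable sample.

As a consequence, suppose a deployed model is replaced whenever the current fit differs from it by more than $\varepsilon$. Then Theorem 1 bounds the expected number of replacements for all time, knowing nothing about $\mu$.

The second result answers **(Q2)**.

**Theorem 2.** *Let $d\ge3$, $\varepsilon\le c$, and $T\ge(d/\varepsilon)^C$, and set $\kappa:=\min\{d\ln T,\ \varepsilon^{-2}\}$. Up to a factor $C\ln^4(d/\varepsilon)$ in either direction, $\mathsf N(d,\varepsilon,T)$ equals*
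$$\frac d\varepsilon+\frac{\kappa^{1/3}}{\varepsilon^{4/3}}\quad\text{for the logistic loss,}\qquad\qquad \frac d\varepsilon+\frac{\kappa^{1/2}}{\varepsilon}\quad\text{for the exponential loss.}$$

The omitted factor does not depend on $T$. In fixed dimension and at polynomial sample sizes, logistic regression can jump about $\varepsilon^{-4/3}$ times, whereas the exponential loss allows only about $\varepsilon^{-1}$ jumps. In this worst-case sense, the exponential loss is the steadier one. Both losses need exponentially many examples to reach $\varepsilon^{-2}$ jumps.

**Illustrative example.** Take $d=1$, the logistic loss, and a small $t>0$. Let $a=1$ with probability $t/4$, and $a=-t$ otherwise. The population optimum solves $(1-t/4)\phi(-tw)=\phi(w)/4$, so $\bar\eta$ is close to $3/4$ at the common point.

For the first $\Theta(1/t)$ examples, the sample typically contains only the common point. It is then indistinguishable from a sample of the distribution with no rare point, for which $\bar\eta=1$. Hence no estimator approaches $\bar\eta$ at a distribution-free rate.

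When the rare point does arrive and moves the fit, it also raises the optimal training risk, which can never exceed $\ell(0)$. The training risk is not monotone along a sample path, but we will see that, in expectation, it pays for every jump after the start-up period.

**Fluctuations and stability.** A bounded martingale has no uniform rate of convergence, yet it makes $O(\varepsilon^{-2})$ jumps in expectation. Inequalities of this kind go back to Lépingle (1976); see Kachurovskii (1996) for ergodic averages, and Neri, Pischke, and Powell (2026) for stochastic iterations under compactness assumptions. Here the fitted probabilities are not a martingale, and the weights range over a noncompact set.

Results on whole trajectories of estimators, such as those of Hjort and Fenstad (1992) and Ferger (2023), depend on properties of the distribution. Design-free bounds for logistic regression are available when the model is correct (Chardon, Pathak, and Zhivotovskiy, 2026), which we do not assume.

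Changes caused by retraining are known in practice as *churn* (Milani Fard et al., 2016). The closest theory designs special algorithms whose output rarely changes (Lattanzi and Vassilvitskii, 2017; Dong and Yoshida, 2023). For instance, Dong and Yoshida obtain $O(\varepsilon^{-2}d\ln T\ln(dT/\varepsilon))$ changes for approximate least squares in random order. Our bounds concern ordinary risk minimization and remain finite as $T\to\infty$. We know of no earlier distribution-free jump bound for it. Borrowed proof techniques are credited where they appear.

**Outline.** Section 2 proves the upper bound in Theorem 1 by reading the sample backwards. Section 3 treats finite horizons, and Section 4 gives the lower bounds. Appendix A states the cited results that we use, and the other appendices contain the remaining proofs.

**Basic notation.** Let $\mathcal G_n$ be generated by the unordered collection of the first $n$ examples together with all later examples. Given $\mathcal G_n$, the first $n$ examples are in uniformly random order. Thus $\hat{\mathcal R}_m(w)$ is a martingale as $m$ decreases, and $\mathbb E[L_m\mid\mathcal G_n]\le L_n$ for $m\le n$.

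Set $\lambda(n):=\mathbb EL_n$ and $\lambda(0):=0$. Then $\lambda$ is nondecreasing, with values in $[0,1]$ because $\ell(0)\le1$. These facts are well known (Mak, Morton, and Wood, 1999; Manole and Ramdas, 2021).

Call $w$ a *$t$-minimizer* of a function $F$ if $F(w)<\inf F+t$. For a finite set $I$ of indices, write $\mathrm{opt}(I):=\inf_w\sum_{i\in I}\ell(a_i\cdot w)$.

## 2 Time reversal: Training risk pays for the jumps

The first step is that near-minimizers of the same empirical risk define similar models. This holds after a start-up period whose expected length is bounded independently of $\mu$.

**Lemma 3.** *For $\gamma\in(0,1/2]$ there is a random index $n_\star$ with $\mathbb En_\star\le Cd\ln(1/\gamma)/\gamma$ such that, for all $n\ge n_\star$ and all $w,w'$,*
$$\rho(w,w')\le3\sqrt{\hat{\mathcal E}_n(w)+\hat{\mathcal E}_n(w')}+\gamma .$$

It remains to cut time into few intervals, each having a common near-minimizer. Going forward is awkward, since the next example can have enormous loss under the current fit. Going backward, the empirical risk of the current fit is a martingale. The device resembles the backwards analysis of geometric algorithms (Seidel, 1993).

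Fix $T<\infty$. Let $\bar w_n$ be the first vector, in a fixed enumeration of $\mathbb Q^d$, with $\hat{\mathcal E}_n(\bar w_n)\le\theta/(4T)$. It is $\mathcal G_n$-measurable. Define
$$\tau_0:=T,\qquad\tau_{j+1}:=\max\{1\le n<\tau_j:\ \hat{\mathcal E}_n(\bar w_{\tau_j})>\theta\},$$
with $\max\emptyset:=0$. The nonempty integer intervals $(\tau_{j+1},\tau_j]$ are called *epochs*.

**Lemma 4.** *(i) The expected number of epochs is at most $2+1/\theta$.*

*(ii) For $\beta\in(0,1/2]$, the expected number of epochs with $\tau_j-\tau_{j+1}\le\beta\tau_j$ is at most $Cd\beta/\theta^2$.*

Part (ii) is needed only in Section 3. Lemma 3 with any $\gamma\le\varepsilon/20$ gives
$$\rho(w,\bar w_{\tau_j})\le\varepsilon/10\qquad\text{whenever } n\in(\tau_{j+1},\tau_j],\ \ n\ge n_\star,\ \ \hat{\mathcal E}_n(w)\le\theta. \tag{1}$$
So a jump starting at or after $n_\star$ has its endpoints in different epochs, and $N(T)$ is at most $n_\star$ plus the number of epochs. Taking $\gamma=\varepsilon/20$, applying Lemma 4(i), and letting $T\to\infty$ by monotone convergence proves the upper bound in Theorem 1.

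## 3 Finite horizons via stable and unstable cells

Theorem 1 charges about $\varepsilon^2$ of training risk to each jump. We now show that jumps cost more when many of them occur while the sample size doubles.

Round $T$ up to $2^S$. Set
$$Q:=\lceil C\ln(d/\varepsilon)\rceil,\qquad\gamma:=\frac{\varepsilon}{20Q},\qquad\zeta:=\frac{\gamma^2}{18},$$
with $C$ large enough that $\zeta\le\theta$ and $2^{-Q}\le\min\{\zeta/2,\theta^2/d\}$. For $0\le k<S$ and $0\le l\le\min\{k,Q\}$, the *cells of type $(k,l)$* are the $2^l$ closed intervals of equal length that subdivide $[2^k,2^{k+1}]$. A cell $[m,m']$ is *stable* if $\hat{\mathcal R}_m$ and $\hat{\mathcal R}_{m'}$ have a common $\zeta$-minimizer. Let $U_{k,l}$ be the expected number of unstable cells of type $(k,l)$.

**Lemma 5.** *Every solver satisfies $\mathbb EN(T)\le CQ^2d/\varepsilon+S+\sum_{k,l}U_{k,l}$.*

The training risk available at scale $k$ will be
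$$b_k:=\lambda(2^{k+2})-\lambda(\lfloor2^{k-Q}\rfloor),\qquad\text{which satisfies}\qquad\sum_kb_k\le Q+2. \tag{2}$$

### 3.1 Upper bound for the logistic loss

The main tool applies to arbitrary nonnegative convex functions, with no Lipschitz constant and no bound on the domain.

**Lemma 6.** *Let $g_1,\dots,g_{4p}:\mathbb R^d\to[0,\infty)$ be fixed convex functions listed in uniformly random order. Set $G_i:=g_1+\dots+g_i$, $B:=1+\inf G_{4p}$, and $V:=d\ln(2dpB)$. The expected number of $i\in(p,2p]$ for which $G_{i-1}$ and $G_i$ have no common $1$-minimizer is at most $C(V+V^{1/3}B^{2/3})$.*

Apply this with $p=2^l$, after cutting the first $2^{k+2}$ examples into $4p$ consecutive blocks of size $2^{k-l}$. Let $g_j$ be the total loss on block $j$, *minus its own infimum*, divided by $2^k\zeta$. Conditionally on their unordered collection, the blocks are in uniformly random order.

A common $1$-minimizer of $G_{i-1}$ and $G_i$ shows that the cell $[(i-1)2^{k-l},i2^{k-l}]$ is stable. Always $B\le1+4/\zeta$, so $V\le CdQ$. Because the block infima were subtracted,
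$$\mathbb EB=1+\frac4\zeta\big(\lambda(2^{k+2})-\lambda(2^{k-l})\big)\le1+\frac{4b_k}\zeta .$$
Jensen's inequality gives $U_{k,l}\le C\big(dQ+(dQ)^{1/3}(b_k/\zeta)^{2/3}\big)$. By Lemma 5, Hölder's inequality, and (2),
$$\mathbb EN(T)\le CQ^4\big(d/\varepsilon+dS+(dS)^{1/3}\varepsilon^{-4/3}\big).$$
If $dS\le\varepsilon^{-2}$, the middle term is at most the last. Otherwise, use Theorem 1. This proves the logistic upper bound in Theorem 2.

### 3.2 Upper bound for the exponential loss

Under the exponential loss, an example contributes curvature in proportion to its loss, which damps the fit. This is easiest to exploit in the dual problem (Fact A in Appendix A).

**Lemma 7.** *Let $\ell=\exp$, fix $a_1,\dots,a_n$ with dual optimum $q$, and let $t>0$ and $B:=\sum_iq_i\mathbf 1[q_i>t]$. Let $R$ be a uniformly random set of $\beta n$ indices. With probability at least $1-C\beta(d+\sqrt{dB/t})$, the functions $\sum_i\ell(a_i\cdot w)$ and $\sum_{i\notin R}\ell(a_i\cdot w)$ have a common $t$-minimizer.*

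*Moreover, for an i.i.d. sample and any integer $0\le m\le\min\{n,t/2\}$, we have $\mathbb EB\le2n(\lambda(n)-\lambda(m))$.*

For a cell of type $(k,l)$, let $n$ be its right endpoint and condition on $\mathcal G_n$. Take $R$ to be the last $2^{k-l}$ examples, $t=2^k\zeta$, and $m=\lfloor2^{k-Q}\rfloor$. Since $\beta\le2^{-l}$, Jensen's inequality gives $U_{k,l}\le C(d+\sqrt{db_k/\zeta})$. By Lemma 5, Cauchy–Schwarz, and (2),
$$\mathbb EN(T)\le CQ^3\big(d/\varepsilon+dS+\sqrt{dS}/\varepsilon\big).$$
The same two cases as before give the exponential upper bound in Theorem 2.

## 4 Lower bounds via generations of outliers

Any finitely supported law of $a$ on $\mathbb R^d$ is available for a lower bound. Indeed, rescaling $a$ is undone by rescaling $w$, and we may take coordinate hypotheses with $x=-ya$ and a uniform label $y$.

**An example.** Here is the intuition for the logistic loss in the plane, with $w=(u,v)$. Most examples pull $u$ toward $0$ and $v$ toward a positive constant. Rare outliers $a=M(\pm1,4r)$ have almost linear loss while $|u|\le r$. If $M\approx\varepsilon n$, each one pushes $u$ by about $\varepsilon$.

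A generation of $K$ such outliers makes $u$ perform a random walk of range $r\approx\varepsilon\sqrt K$, and adds about $K\varepsilon r\approx K^{3/2}\varepsilon^2$ to the risk. Later their pushes average out, and a rarer, larger generation takes over. We can afford $S$ generations if $SK^{3/2}\varepsilon^2\approx1$, which gives $SK\approx S^{1/3}\varepsilon^{-4/3}$ jumps.

In the formal statements, $\varepsilon\le c$, $D:=d-1\ge1$, and $S\ge1$ is an integer.

**Proposition 8.** *Let $\ell$ be logistic. If $K\ge D$ and $SK^{3/2}\varepsilon^2\ln^2(2D)\le c\sqrt D$, then there is a distribution on which every solver has $\mathbb EN(T)\ge cSK$ for $T\ge(d/\varepsilon)^{CS}$.*

**Proposition 9.** *Let $\ell=\exp$. If*
$$K\ge CD\ln(2D),\qquad\Gamma\ge C\big(S\ln(2K)+D+\ln(1/\varepsilon)\big),\qquad K\sqrt{\Gamma/D}\le c/\varepsilon,$$
*then there is a distribution on which every solver has $\mathbb EN(T)\ge cSK$ for $T\ge e^{8\Gamma}$.*

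**Proposition 10.** *For either loss, $d\ge3$, and $T\ge d\ln(1/\varepsilon)/\varepsilon$, we have $\mathsf N(d,\varepsilon,T)\ge cd\ln(1/\varepsilon)/\varepsilon$.*

### 4.1 Lower bound in Theorem 1

In Propositions 8 and 9, take $D=1$, let $K$ be a suitable constant, and let $S$ and $\Gamma$ be suitable small multiples of $\varepsilon^{-2}$. This gives the claim for $d=2$, and padding $a$ with zeros extends it to larger $d$. Proposition 10 supplies the other term.

### 4.2 Lower bounds in Theorem 2

Let $\Lambda:=\ln(d/\varepsilon)$. Proposition 10 supplies the term $d/\varepsilon$.

For the logistic loss, take
$$S:=\Big\lfloor\min\Big\{\frac{\ln T}{C\Lambda},\ \frac c{D\varepsilon^2\Lambda^2}\Big\}\Big\rfloor .$$
The first entry is at least $1$ by the assumption on $T$. If $S=0$, then $\varepsilon^{-2}\le Cd\Lambda^2$ and Proposition 10 suffices. Otherwise $DS\ge c\kappa/\Lambda^2$, and Proposition 8 applies with $K:=(c\sqrt D/(S\varepsilon^2\Lambda^2))^{2/3}\ge D$. It yields at least $c\kappa^{1/3}\varepsilon^{-4/3}/\Lambda^2$ jumps.

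For the exponential loss, take $\Gamma:=\min\{(\ln T)/8,\ c'/(D\varepsilon^2\Lambda^2)\}$ with $c'$ a small constant, so that $D\Gamma\ge c\kappa/\Lambda^2$. Let $C_0$ be the constant $C$ of Proposition 9. If $\Gamma\le3C_0D\Lambda$, then $\sqrt\kappa\le Cd\Lambda^{3/2}$ and Proposition 10 suffices. Otherwise take
$$K:=\frac c\varepsilon\sqrt{D/\Gamma},\qquad S:=\Big\lfloor\frac{\Gamma}{3C_0\Lambda}\Big\rfloor .$$
Then $C_0D\Lambda\le K\le1/\varepsilon$, so Proposition 9 applies. It yields at least $c\sqrt\kappa/(\varepsilon\Lambda^2)$ jumps.

## References

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

J. Dong and Y. Yoshida. A batch-to-online transformation under random-order model. *NeurIPS*, 2023.

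E. Eaton, S. Goel, M. Hussing, M. Kearns, A. Roth, S. B. Sengupta, and J. Sorrell. Model agreement via anchoring. arXiv:2602.23360, 2026.

D. Ferger. Supremal inequalities for convex M-estimators with applications to complete and quick convergence. arXiv:2311.17623, 2023.

D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100, 1992.

N. L. Hjort and G. Fenstad. On the last time and the number of times an estimator is more than $\varepsilon$ from its target value. *Annals of Statistics*, 20, 1992.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

A. G. Kachurovskii. The rate of convergence in ergodic theorems. *Russian Mathematical Surveys*, 51, 1996.

S. Lattanzi and S. Vassilvitskii. Consistent $k$-clustering. *ICML*, 2017.

D. Lépingle. La variation d'ordre $p$ des semi-martingales. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 36, 1976.

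D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24, 1999.

T. Manole and A. Ramdas. Martingale methods for sequential estimation of convex functionals and divergences. arXiv:2103.09267, 2021.

M. Milani Fard, Q. Cormier, K. Canini, and M. Gupta. Launch and iterate: Reducing prediction churn. *NIPS*, 2016.

S. Mukherjee, P. Niyogi, T. Poggio, and R. Rifkin. Learning theory: Stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Advances in Computational Mathematics*, 25, 2006.

M. Naszódi. Proof of a conjecture of Bárány, Katchalski and Pach. *Discrete & Computational Geometry*, 55, 2016. arXiv:1503.07491.

M. Neri, N. Pischke, and T. Powell. Generalized fluctuation bounds for stochastic algorithms in the presence of compactness. arXiv:2602.22741, 2026.

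R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, 1993.

M. Telgarsky, M. Dudík, and R. Schapire. Convex risk minimization and conditional probability estimation. *COLT*, 2015.

## Appendix A. Cited results

**Fact A** (the duality theorem of Telgarsky et al., 2015, for a finite sample). Let $\Phi:=-\ell^*$, which is concave with $\Phi(0)=0$. Call $q\in[0,\infty)^I$ *feasible* if $\sum_iq_ia_i=0$. Then $\mathrm{opt}(I)$ is the maximum of $\sum_i\Phi(q_i)$ over feasible $q$, and the maximizer is unique. For $\ell=\exp$, $\Phi(q)=q-q\ln q$.

**Fact B** (Haussler, 1992). A $[0,1]$-valued class obtained by applying a fixed monotone function to a $d$-dimensional space of functions has empirical $L_1$ covering numbers at most $(C/\gamma)^{2d}$ at radius $\gamma\le1$. If a $[0,1]$-valued class has empirical $L_1$ covering numbers at most $\mathcal N$ at radius $c\gamma$, then with probability at least $1-4\mathcal Ne^{-c\gamma n}$, every member has mean at most $\gamma$ plus twice its empirical mean.

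**Fact C** (Naszódi, 2016). If a family of convex sets in $\mathbb R^d$ has an intersection of volume $v>0$, then some subfamily of at most $2d$ sets has an intersection of volume at most $(Cd)^{3d}v$.

**Fact D** (Hoeffding, 1963, Theorem 4). A continuous convex function of a sum sampled without replacement has expectation at most that under sampling with replacement.

## Appendix B. Proofs from Section 2

**Proof of Lemma 3.** We use a midpoint argument, as in the agreement bounds of Eaton et al. (2026). Both losses satisfy
$$(\phi(r)-\phi(s))^2\le2\Big(\ell(r)+\ell(s)-2\ell\big(\tfrac{r+s}2\big)\Big). \tag{3}$$
For the logistic loss, $\ell'=\phi$ is $\frac14$-Lipschitz, so $\ell(r)-\ell(m)-\ell'(m)(r-m)\ge2(\phi(r)-\phi(m))^2$. Adding this for $r$ and $s$, with $m$ their midpoint, gives (3). For the exponential loss, the bracket is $(e^{r/2}-e^{s/2})^2$. As a function of $t=e^{r/2}$, the link is $t^4/(1+t^4)$, whose derivative is at most $(1+3t^4)/(1+t^4)^2\le9/8$. This again gives (3).

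Average (3) over the sample and use $\hat{\mathcal R}_n((w+w')/2)\ge L_n$. It follows that the empirical mean of $|\eta_w-\eta_{w'}|$ is at most $(2\hat{\mathcal E}_n(w)+2\hat{\mathcal E}_n(w'))^{1/2}$.

By Fact B, the functions $|\eta_w-\eta_{w'}|$ have covering numbers at most $(C/\gamma)^{4d}$. So the claimed inequality fails at a given $n$ with probability at most $(C/\gamma)^{4d}e^{-c\gamma n}$. Let $n_\star$ be one more than the last failure time, or $1$ if there is no failure. Then
$$\Pr[n_\star>n]\le\min\{1,\ (C/\gamma)^{4d+1}e^{-c\gamma n}\},$$
and summing over $n$ completes the proof. ∎

**Proof of Lemma 4.** (i) Put $\sigma_j:=\max\{\tau_j,1\}$. These are stopping times in reverse time. Conditionally on $\mathcal G_{\sigma_j}$, the vector $\bar w_{\sigma_j}$ is fixed, so optional stopping gives
$$\mathbb E\hat{\mathcal R}_{\sigma_{j+1}}(\bar w_{\sigma_j})=\mathbb E\hat{\mathcal R}_{\sigma_j}(\bar w_{\sigma_j})\le\mathbb EL_{\sigma_j}+\frac\theta{4T}.$$
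Consequently,
$$\theta\Pr[\tau_{j+1}\ge1]\le\mathbb E\hat{\mathcal E}_{\sigma_{j+1}}(\bar w_{\sigma_j})\le\mathbb EL_{\sigma_j}-\mathbb EL_{\sigma_{j+1}}+\frac\theta{4T}.$$
Sum over $0\le j<T$ and use $0\le L_n\le1$.

(ii) Condition on $\tau_j=n\ge1$ and on $\mathcal G_n$. Let $R$ consist of the last $\lfloor\beta n\rfloor$ indices in $[n]$; it selects a uniformly random subset of the sample. We first show that
$$\mathbb E\big[\mathrm{opt}([n])-\mathrm{opt}([n]\setminus R)\big]\le(d+1)\beta\,\mathrm{opt}([n]). \tag{4}$$

Let $q$ be the dual optimum. The feasible vectors form a pointed polyhedral cone whose extreme rays have at most $d+1$ nonzero coordinates. Write $q=\sum_eq^e$ as a sum of vectors on such rays, and set
$$\omega_e:=\sum_{i:\,q_i>0}\frac{q_i^e}{q_i}\Phi(q_i),\qquad\text{so that}\qquad\sum_e\omega_e=\mathrm{opt}([n]).$$
Since $\Phi(tq_i)\ge t\Phi(q_i)$ for $t\in[0,1]$, the sum of any subfamily of the $q^e$ is feasible, with value at least the corresponding sum of the $\omega_e$. Omitting a single $e$ shows that $\omega_e\ge0$, by optimality of $q$. Now omit every $e$ whose support meets $R$, which happens to each $e$ with probability at most $(d+1)\beta$. What remains is feasible for $[n]\setminus R$, and (4) follows.

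If the epoch satisfies the condition in (ii), then $m:=\tau_{j+1}\ge n-|R|\ge n/2$, and
$$\frac{n\theta}2<m\hat{\mathcal E}_m(\bar w_n)\le n\hat{\mathcal R}_n(\bar w_n)-\mathrm{opt}([n]\setminus R)\le\frac{n\theta}4+\mathrm{opt}([n])-\mathrm{opt}([n]\setminus R).$$
By (4), $\mathrm{opt}([n])\le n$, and Markov's inequality, this has conditional probability at most $8d\beta/\theta$. Sum over $j$ and apply (i). ∎

## Appendix C. Proofs from Section 3

**Proof of Lemma 5.** Call the endpoints of cells *grid points*. Each integer $n\in[1,T]$ has a grid point in $[n-2^{-Q}n,n]$. By Lemma 4(ii), the expected number of epochs with no grid point is at most $Cd2^{-Q}/\theta^2\le C$.

Take $N(T)$ jumps as in the definition, and let $n_\star$ come from Lemma 3. Discard the jumps that start before $n_\star$, which costs $\mathbb En_\star\le CQ^2d/\varepsilon$. By (1), each remaining jump has its endpoints in different epochs, so an epoch contains endpoints of at most two of them. Discard the jumps with an endpoint in the epoch containing $n_\star$ or in an epoch with no grid point. This costs at most $C$ in expectation.

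Move each remaining endpoint to the last grid point of its epoch. The resulting intervals $[s,t]$ are nondegenerate, have disjoint interiors, and lie above $n_\star$. Choose vectors $v_n$ with $\hat{\mathcal E}_n(v_n)\le\zeta$. Four applications of (1) give $\rho(v_s,v_t)>0.6\varepsilon$.

At most $S$ of these intervals have a power of two in their interior. By the usual dyadic decomposition, each of the others is a union of at most $2Q$ consecutive cells. For a stable cell $[m,m']$ above $n_\star$, Lemma 3 gives
$$\rho(v_m,v_{m'})\le2(3\sqrt{2\zeta}+\gamma)=4\gamma .$$
Since $2Q\cdot4\gamma=0.4\varepsilon$, each such interval contains an unstable cell. These cells are distinct for distinct intervals. ∎

**Proof of Lemma 6.** *Step 1: a small set containing near-minimizers of all partial sums.* For nonempty $I\subseteq[4p]$, let $G_I:=\sum_{j\in I}g_j$ and choose a $\frac14$-minimizer $w_I$, so that $G_I(w_I)<B$. Fix an open ball containing all the $w_I$. Let $P_I$ be the set of points of this ball at which $g_j<B$ for every $j\in I$. It is convex, bounded, open, and contains $w_I$.

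We shrink $P_I$ toward $w_I$, as in Blum and Kalai (1999). With $\alpha:=1/(16pB)$, convexity shows that on the set $P'_I:=(1-\alpha)w_I+\alpha P_I\subseteq P_I$,
$$G_I\le G_I(w_I)+4p\alpha B\le\inf G_I+\tfrac12 .$$
By Fact C, there is $J\subseteq I$ with $1\le|J|\le2d$ such that $P'_I$ occupies at least a fraction $\pi:=\alpha^d(Cd)^{-3d}$ of the volume of $P_J$.

Draw $\lceil4p/\pi\rceil$ independent uniform points from each $P_J$ with $1\le|J|\le2d$. The probability that they miss some $P'_I$ is at most $2^{4p}e^{-4p}<1$. So there is a set $W$, chosen without reference to the order of the functions, with
$$\ln|W|\le CV\qquad\text{and}\qquad\min_WG_I\le\inf G_I+\tfrac12\quad\text{for all }I .$$

*Step 2: reduction to leave-one-out differences.* Let $v_i$ minimize $G_i$ over $W$, with ties broken in a fixed order. Then $v_i$ depends only on the unordered collection of the first $i$ functions, and $G_i(v_i)\le B$. From $G_i(v_i)\le G_i(v_{i-1})$ we get the familiar positivity property of risk minimizers (cf. Mukherjee et al., 2006):
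$$g_i(v_{i-1})-g_i(v_i)\ge G_{i-1}(v_i)-G_{i-1}(v_{i-1})\ge0 .$$
Call $i$ *bad* if $G_{i-1}$ and $G_i$ have no common $1$-minimizer. For bad $i$, the middle expression is at least $1/2$. Fix $x\in(0,1/2]$ and put $f_j:=\min\{g_j,2/x\}$. Then
$$\mathbf 1[i\text{ is bad}]\le\mathbf 1[g_i(v_i)>1/x]+2\big(f_i(v_{i-1})-f_i(v_i)\big). \tag{5}$$
By exchangeability, $\mathbb Eg_i(v_i)\le B/i$. So the first terms in (5), summed over $i\in(p,2p]$, have expectation at most $xB$.

*Step 3: bounding the differences.* Let $\hat f_i:=\frac1i\sum_{j\le i}f_j$ and $\bar f:=\hat f_{4p}$, and let $p\le i\le2p$. By exchangeability,
$$\mathbb Ef_i(v_i)=\mathbb E\hat f_i(v_i),\qquad\mathbb Ef_{i+1}(v_i)=\mathbb E\hat f_i(v_i)+\frac{4p}{4p-i}\,\mathbb E(\bar f-\hat f_i)(v_i). \tag{6}$$
For $0\le f\le2/x$ we have $e^{-x^2f}\le1-x^2(1-x)f$. By Fact D, each fixed $v\in W$ therefore satisfies
$$\mathbb E\exp\big(ix^2[(1-x)\bar f(v)-\hat f_i(v)]\big)\le1 .$$
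Summing over $W$ and applying Jensen's inequality gives $(1-x)\mathbb E\bar f(v_i)\le\mathbb E\hat f_i(v_i)+CV/(px^2)$. Since $\hat f_i(v_i)\le B/p$,
$$\mathbb E(\bar f-\hat f_i)(v_i)\le\frac2p\Big(xB+\frac{CV}{x^2}\Big).$$
Substituting into (6) and telescoping,
$$\sum_{i=p+1}^{2p}\mathbb E\big[f_i(v_{i-1})-f_i(v_i)\big]\le\frac2x+4\Big(xB+\frac{CV}{x^2}\Big).$$
The expected number of bad indices is thus at most $C(xB+V/x^2)$. Take $x=\min\{1/2,(V/B)^{1/3}\}$. ∎

**Proof of Lemma 7.** We begin with two properties of $q$. If $q'$ is feasible and vanishes wherever $q$ does, then $q+sq'$ is feasible for small $|s|$. Differentiating the dual objective at $s=0$ gives
$$\sum_{i:\,q_i>0}q'_i\ln q_i=0. \tag{7}$$
In particular, $\mathrm{opt}([n])=\sum_iq_i$.

Second, the total loss of $w$ exceeds $\mathrm{opt}([n])$ by $\sum_i\big(e^{a_i\cdot w}-q_i\,a_i\cdot w-\Phi(q_i)\big)$. Each term is nonnegative, and tends to zero only if $e^{a_i\cdot w}\to q_i$. So the individual losses converge to the $q_i$ along any minimizing sequence. A common $t$-minimizer therefore exists as soon as
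$$\mathrm{opt}([n]\setminus R)>\sum_{i\notin R}q_i-t. \tag{8}$$

*A change of coordinates.* Ignore the indices with $q_i=0$, and work in the span of the remaining $a_i$. In the manner of Lewis (1978), minimize
$$2\sum_iq_i\sqrt{1+a_i^\top Pa_i}-t\ln\det P$$
over positive definite $P$. The objective tends to infinity as $P$ becomes large or singular, so a minimizer exists. Replace each $a_i$ by $P^{1/2}a_i$, which does not affect feasibility. With $|\cdot|$ the Euclidean norm and $\omega_i:=q_i/\sqrt{1+|a_i|^2}$, stationarity reads
$$\sum_i\omega_ia_ia_i^\top=tI,\qquad\text{and so}\qquad\sum_i\omega_i|a_i|^2\le dt. \tag{9}$$

*Repairing the dual optimum.* Let $\xi:=\sum_{i\in R}q_ia_i$, and suppose that
$$\sum_{i\in R}\omega_i|a_i|^2\le t/2\qquad\text{and}\qquad|\xi|\le t/2. \tag{10}$$
Then $\Sigma:=\sum_{i\notin R}\omega_ia_ia_i^\top\succeq tI/2$, and $z:=\Sigma^{-1}\xi$ has $|z|\le1$. Put $q'_i:=0$ on $R$, and $q'_i:=q_i+\omega_i\,a_i\cdot z=:q_i(1+\delta_i)$ elsewhere. Then $|\delta_i|<1$ and $\sum_iq'_ia_i=-\xi+\Sigma z=0$, so $q'$ is feasible. By (7), its value is
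$$\sum_{i\notin R}q_i(1+\delta_i)\big(1-\ln(1+\delta_i)\big)\ge\sum_{i\notin R}q_i(1-\delta_i^2).$$
Finally, $\sum_{i\notin R}q_i\delta_i^2\le z^\top\Sigma z=\xi\cdot z\le t/2$. Thus (10) implies (8).

*The probability of (10).* By (9) and Markov's inequality, the first condition fails with probability at most $2\beta d$. For the second, feasibility of $q$ gives $\xi=\sum_i(\mathbf 1[i\in R]-\beta)q_ia_i$. Split this sum as $\xi_1+\xi_2$, where $\xi_1$ runs over $I_1:=\{i:|a_i|\le1,\ q_i\le t\}$. The variance formula for sampling without replacement and (9) give
$$\mathbb E|\xi_1|^2\le\beta\sum_{i\in I_1}q_i^2|a_i|^2\le2\beta dt^2 .$$
Also by (9), the indices with $|a_i|>1$ have $\sum q_i|a_i|\le2dt$. The other indices outside $I_1$ have $\sum q_i|a_i|\le\sqrt{2dtB}$, by (9) and Cauchy–Schwarz. Hence $\mathbb E|\xi_2|\le2\beta(2dt+\sqrt{2dtB})$. Markov's inequality for $|\xi_1|^2$ and $|\xi_2|$ proves the first claim.

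*The expectation of $B$.* For an i.i.d. sample, the $q_i$ are exchangeable and $\mathbb Eq_1=\lambda(n)$. Comparing with $w=0$ and with a minimizing sequence for all $n$ examples,
$$\mathrm{opt}([m])\le\min\Big\{m,\sum_{i\le m}q_i\Big\}\le\sum_{i\le m}\min\{q_i,m\}.$$
So $\lambda(m)\le\mathbb E\min\{q_1,m\}$, which also holds for $m=0$. Therefore $\mathbb E(q_1-m)_+\le\lambda(n)-\lambda(m)$. Since $m\le t/2$, we have $B\le2\sum_i(q_i-m)_+$, and the claim follows. ∎

## Appendix D. Proofs from Section 4

### D.1 The common construction

Write $w=(u,v)\in\mathbb R^D\times\mathbb R$, let $\partial_k$ denote the derivative in $u_k$, and let $\sigma$ be uniform on $\{-1,+1\}^D$. For $j=1,\dots,S$, with probability $p_j$ an example is an *outlier of generation $j$*, namely
$$a=(\pm M_je_k,\ \Gamma_j),$$
with the sign and $k\in[D]$ uniform. With the remaining probability, $a$ follows a *bulk* law on $[-1,1]^d$, whose risk we denote by $\mathcal R_0$. Both constructions will satisfy
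$$1\le K\le\varepsilon^{-2},\qquad p_1\le(\varepsilon/d)^C,\qquad p_{j+1}\le p_j/(100K), \tag{11}$$
with $C$ sufficiently large. Put $T_j:=K/p_j$. *Window $j$* consists of the integers in $[T_j,2T_j)$, and the windows are disjoint.

For each window we will specify a box in $[-5,5]^d$ on which $\ell'(a\cdot w)$ and $\ell''(a\cdot w)$ are bounded by an absolute constant for all bulk $a$. For any $n$ in window $j$, the following hold together with probability at least $0.9$.

* **(a)** Among the first $n$ examples there is no outlier of a generation after $j$, and the fraction of outliers is at most $\varepsilon^4$.
* **(b)** Throughout the box, the contribution of the bulk examples to $\nabla\hat{\mathcal R}_n$ differs from $\nabla\mathcal R_0$ by $O(\varepsilon^3)$ in each coordinate.

Here (a) follows from $2T_j\sum_{i>j}p_i\le0.04$ and Markov's inequality. For (b), apply Hoeffding's inequality on an $\ell_1$-net of radius $\varepsilon^3$ and size $(Cd/\varepsilon^3)^d$, using $n\ge(d/\varepsilon)^C$. Both properties persist, up to constant factors, when one outlier of generation $j$ is appended.

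To locate a minimizer, we check that each partial derivative of the empirical risk is positive on the corresponding upper face of the box and negative on the lower face. The minimizer over the box is then interior, hence stationary and global.

Call a time $n$ in window $j$ *primed* if $\hat{\mathcal R}_n$ has a minimizer $w$ and, whichever outlier of generation $j$ is appended, $\hat{\mathcal R}_{n+1}$ has a minimizer $w'$ with $\rho(w,w')\ge2\varepsilon$. This event depends only on the first $n$ examples.

**Lemma 11.** *If (11) holds and every time in every window is primed with probability at least $1/2$, then every solver has $\mathbb EN(\lceil2T_S\rceil)\ge SK/8$.*

**Proof.** Let $Z$ count the primed times that are followed by an outlier of their window's generation. Window $j$ contains between $T_j/2$ and $2T_j$ times, so $\mathbb EZ\ge SK/4$. Also, $Z$ is at most a sum of independent indicators with total mean at most $2SK$, so $\mathbb EZ^2\le6(SK)^2$.

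Apply Lemma 3 with $\gamma=\varepsilon/20$. If $n_\star\le T_1$, then at each time counted by $Z$ the solver is within $\varepsilon/10$ of $w$, and one step later within $\varepsilon/10$ of $w'$. So $(n,n+1)$ is a jump. By Markov's inequality, $\Pr[n_\star>T_1]\le10^{-3}$. By Cauchy–Schwarz, this event contributes at most $SK/8$ to $\mathbb EZ$. ∎

### D.2 Proof of Proposition 8

Let the bulk be $(\sigma,0)$, $(0,-1)$, and $(0,1)$ with probabilities $\frac12$, $\frac38$, and $\frac18$. With $C_1$ a large constant, set
$$p_j:=\frac{(\varepsilon/d)^C}{(100K)^j},\qquad r:=C_1\varepsilon\sqrt{K/D}\,\ln(2D),\qquad M_j:=12\varepsilon T_j,\qquad\Gamma_j:=4rM_j .$$
Choose the constant $c$ in the hypothesis small in terms of $C_1$. Then (11) holds, $\lceil2T_S\rceil\le(d/\varepsilon)^{O(S)}$, and
$$2400\,\varepsilon\le r\le1/\sqrt D,\qquad48\,r\varepsilon KS\le1/400. \tag{12}$$
The box is $[-r,r]^D\times[\frac12,2]$.

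Fix $n$ in window $j$, and let $(X,Y)$ be the sum of the outlier vectors among the first $n$ examples, divided by $n$. In the box, an outlier of generation $i$ has $a\cdot w\ge M_ir$. Its gradient $\ell'(a\cdot w)a$ therefore differs from $a$ by at most $4M_ie^{-M_ir}\le4/r$ in each coordinate. So (a) and (b) give
$$\partial_k\hat{\mathcal R}_n=\tfrac12\mathbb E[\sigma_k\phi(\sigma\cdot u)]+X_k+O(\varepsilon^3),\qquad\partial_v\hat{\mathcal R}_n=\tfrac12\phi(v)-\tfrac38+Y+O(\varepsilon^3). \tag{13}$$

The contribution of generations up to $j$ to $X_k$ is a sum of independent symmetric terms, each bounded by $12\varepsilon$, with total variance
$$\frac1{nD}\sum_{i\le j}p_iM_i^2\le288\,\varepsilon^2K/D .$$
By Bernstein's inequality and $K\ge D$, with probability at least $0.9$ all these contributions are at most $r/200$ in absolute value. Next, $\mathbb EY=\sum_ip_i\Gamma_i\le1/400$ by (12), so $Y\le1/40$ with probability at least $0.9$.

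Assume these two events along with (a) and (b); together they have probability at least $0.7$. By (12), we have $\|X\|_\infty\le r/100$ and $0\le Y\le1/20$, both before and after an outlier of generation $j$ is appended.

We now check the faces. Since $\|u\|_2\le1$, the variable $\xi:=\sum_{i\ne k}\sigma_iu_i$ has $|\xi|\le2$ with probability at least $3/4$. So at $u_k=r$,
$$\mathbb E[\sigma_k\phi(\sigma\cdot u)]=\tfrac12\mathbb E[\phi(\xi+r)-\phi(\xi-r)]\ge\tfrac34\phi'(3)\,r\ge r/30 .$$
Thus $\partial_k$ is positive there, and symmetrically it is negative at $u_k=-r$. The quantity $\frac12\phi(v)-\frac38$ is below $-0.06$ at $v=\frac12$ and above $0.06$ at $v=2$. Both empirical risks therefore have stationary minimizers $w=(u,v)$ and $w'=(u',v')$ in the box.

If the new outlier lies along coordinate $k$, it changes $X_k$ by at least $(M_j-|X_k|)/(n+1)\ge4\varepsilon$. Subtracting the two stationarity equations given by (13),
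$$\tfrac12\mathbb E|\phi(\sigma\cdot u)-\phi(\sigma\cdot u')|\ge\tfrac12\big|\mathbb E[\sigma_k(\phi(\sigma\cdot u)-\phi(\sigma\cdot u'))]\big|\ge3\varepsilon .$$
The bulk has probability at least $2/3$, so $\rho(w,w')\ge2\varepsilon$. Hence $n$ is primed, and Lemma 11 applies. ∎

### D.3 Proof of Proposition 9

Fix a small absolute constant $\delta$, and choose the constants in the hypotheses in terms of $\delta$. The constants in $O(\cdot)$ below do not depend on $\delta$. Let the bulk be $(\sigma,-1)$, and set
$$M_j=M:=\sqrt{\Gamma D/\delta},\qquad\Gamma_j:=\Gamma(1+j/S),\qquad v_j:=4-j/S,\qquad p_j:=e^{-\Gamma_jv_j}/\Gamma .$$
The products $\Gamma_jv_j$ lie in $[4\Gamma,6\Gamma]$ and increase by at least $\Gamma/S$ at each step. So (11) holds and $\lceil2T_S\rceil\le e^{8\Gamma}$.

The box for window $j$ is $[-1/M,1/M]^D\times[v_j-9/\Gamma_j,\ v_j+9/\Gamma_j]$. Since $M\ge D$, in the box we have $\|u\|_1\le1$, $v\in[2,5]$, and $\mathcal R_0=e^{-v}\prod_k\cosh u_k\in[e^{-5},1]$.

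*Two likely events.* Fix $n$ in window $j$. Let $m_k^\pm$ count the copies of $(\pm Me_k,\Gamma_j)$ in the sample. Their means lie in $[K/(2D),K/D]$. By Chernoff bounds, with probability at least $0.9$ they all lie in $[K/(3D),2K/D]$, even after one more outlier is appended.

In the box, an outlier of generation $i<j$ contributes at most $\frac{2\Gamma}n\exp(1+\Gamma_i(v_j+9/\Gamma_j))$ in absolute value to $\partial_v\hat{\mathcal R}_n$, and likewise to $\frac{\Gamma_j}M\partial_k\hat{\mathcal R}_n$. The expected total of these bounds is at most
$$2e^{10}\sum_{i<j}e^{-\Gamma(j-i)/S}\le\frac{\delta}{10K}.$$
So the total is at most $\delta/K$ with probability at least $0.9$. Assume these two events along with (a) and (b); together they have probability at least $0.7$.

*Locating the minimizers.* Define
$$\Delta_k:=m_k^+e^{Mu_k}-m_k^-e^{-Mu_k},\qquad\Psi:=\sum_k\big(m_k^+e^{Mu_k}+m_k^-e^{-Mu_k}\big),\qquad Z:=\frac{\Gamma_je^{\Gamma_jv}}n .$$
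Since $K\max\{1,\Gamma/M\}\le K\sqrt{\Gamma/D}\le c/\varepsilon$, the errors from (b) are absorbed in the following formulas:
$$\partial_v\hat{\mathcal R}_n=-\mathcal R_0+Z\Psi+O(\delta/K),\qquad\frac{\Gamma_j}M\partial_k\hat{\mathcal R}_n=\frac{\Gamma_j}M\mathcal R_0\tanh u_k+Z\Delta_k+O(\delta/K). \tag{14}$$
They also hold at time $n+1$, with the updated counts. At both times,
$$\Psi\in[2K/3,\ 7K],\qquad ZK\,e^{-\Gamma_j(v-v_j)}\in[1/3,\ 2].$$
So $Z\Psi\ge2$ on the upper $v$-face, and $Z\Psi\le14e^{-9}<e^{-5}/2$ on the lower one. On the face $u_k=1/M$ we have $\Delta_k\ge(e/3-2/e)K/D\ge K/(6D)$, and symmetrically on the opposite face. Hence both empirical risks have stationary minimizers $w,w'$ in the box.

*The minimizer moves.* Throughout the box, $Z=\Theta(1/K)$ and $\frac{\Gamma_j}M|\tanh u_k|\le2\delta$. Divide (14) by $Z$ and eliminate $\mathcal R_0/Z$. At each of the two minimizers, this gives
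$$\frac{\Gamma_j}M\Psi\tanh u_k+\Delta_k=O(\delta). \tag{15}$$

Let the new outlier lie along coordinate $k$, and suppose that $\|u-u'\|_\infty\le\delta D/(KM)$. With the old counts, each of the $2D$ terms of $\Psi$ changes by $O(\delta)$ between $u$ and $u'$. The new outlier adds one term of size between $1/e$ and $e$. So $\Psi$ changes by $O(D)$, while $\Delta_k$ changes by at least $1/e-O(\delta)$. The first term of (15) changes by at most
$$\frac{2\Gamma}M\Big(\frac{O(D)}M+7K\cdot\frac{\delta D}{KM}\Big)=O\Big(\frac{\Gamma D}{M^2}\Big)=O(\delta).$$
For small $\delta$, this contradicts (15). Therefore
$$\|u-u'\|_\infty>\frac{\delta D}{KM}=\frac{\delta^{3/2}}{K\sqrt{\Gamma/D}} .$$

Bulk examples have $|a\cdot w|\le6$ in the box, and $\phi'$ is bounded below on $[-6,6]$. So, for an absolute constant $c_1>0$,
$$\rho(w,w')\ge c_1\mathbb E|\sigma\cdot(u-u')-(v-v')|\ge c_1\|u-u'\|_\infty,$$
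where the last step correlates with a single coordinate of $\sigma$. By the third hypothesis, this is at least $2\varepsilon$. Hence $n$ is primed, and Lemma 11 applies. ∎

### D.4 Proof of Proposition 10

Let $k:=\lfloor(d-1)/2\rfloor$ and $m:=\lfloor1/(4\varepsilon)\rfloor$. Inscribe a regular $m$-gon in the unit circle of each of $k$ orthogonal planes in $\mathbb R^{d-1}$. Let $a=(b,-1)$, with $b$ uniform over the $km$ vertices.

Given a set $A$ containing at most one vertex of each polygon, put $w_A:=(\sum_{b\in A}b,\ \cos(\pi/m))$. Then $a\cdot w_A$ is positive for the vertices in $A$ and negative for all others. If no vertex of $A$ has been observed, large multiples of $w_A$ have arbitrarily small empirical risk.

At odd times, the solver outputs a large multiple of $w_\emptyset$. At even times, it outputs a large multiple of $w_A$, where $A$ contains an unobserved vertex from every polygon that has one. As the multiples grow, the distance between these two models tends to $|A|/(km)$. So every step is a jump as long as at least half the polygons have an unobserved vertex.

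Consider the time $n:=\lfloor km\ln m/16\rfloor$. By Markov's inequality, a given polygon has received more than $\frac12m\ln m$ examples with probability at most $1/8$. By the coupon collector bound, for large $m$, that many draws cover all its vertices with probability at most $1/8$. So the expected fraction of fully observed polygons is at most $1/4$, and with probability at least $1/2$ this fraction is at most $1/2$. It follows that
$$\mathbb EN(n)\ge\frac{n-1}2\ge\frac{cd}{\varepsilon}\ln\frac1\varepsilon .\qquad\blacksquare$$
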